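# RMSprop and Adam undergo a phase transition on typical least-squares problems

Claude

*Autonomous unpublished manuscript*

## Abstract

RMSprop and Adam provably converge when $\beta_2$ is extremely close to 1, and they diverge on specially built examples. Shi et al. (2021) conjectured that a critical $\beta_2$ also governs ordinary problems. We establish and locate such a transition for noiseless linear regression on $n$ Gaussian samples, with feature correlation matrix $R$ and batch size $B$. When $R$ has many small eigenvalues and $\operatorname{tr}(R^{-1})/n$ is large, the transition lies in the window
$$0.21\,B\sqrt{n/\operatorname{tr}(R^{-1})}\;\le\;1-\beta_2\;\le\;0.28\,B\sqrt{n/\operatorname{tr}(R^{-1})}.$$
For small step sizes and with probability tending to one, the loss falls by any prescribed factor on one side of the window and grows by any prescribed factor on the other. When $R$ has a single small eigenvalue, we find the exact limiting probability that the iterates diverge to infinity. When $R$ is well conditioned, every choice $\beta_1^2<\beta_2<1$ makes the last iterate converge from every starting point.

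## 1 Introduction

RMSprop (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) rescale each gradient coordinate using a moving average of its squares, with decay rate $\beta_2$. Reddi et al. (2018) showed that this rescaling can make them fail. Shi et al. (2021) then proved that RMSprop solves any fixed smooth problem satisfying the strong growth condition, once $\beta_2$ is close enough to 1. In image classification they observed an abrupt change of behavior, at a value of $\beta_2$ that moved with the batch size. They conjectured that such a threshold exists in practice.

Worst-case theory says little about this conjecture. At fixed batch size, the sufficient condition of Shi et al. forces $1-\beta_2=O(n^{-3.5})$ for $n$ samples, which excludes the values in use. The standard divergent examples are built by hand from one large gradient that opposes many small ones. These facts leave the following question open.

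*Does a typical problem have a phase transition in $\beta_2$, and if so, where is it?*

We study the example of a realizable problem given by Shi et al., a consistent linear system, and we draw it at random:
$$f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x)=\tfrac12\langle a_j,x-x^*\rangle^2,\qquad a_j\overset{\text{iid}}{\sim}\mathcal N(0,R).\tag{1}$$

**Assumption 1.1.** *The matrix $R\in\mathbb R^{d\times d}$ is positive definite, has unit diagonal, and satisfies $\|R\|\le K$ for a constant $K$. We let $d\to\infty$ and $n/(d\log^6n)\to\infty$.*

The components in (1) are convex and share a minimizer. The data are symmetric and light-tailed. The strong growth condition holds almost surely, so SGD with a small constant step converges linearly (Schmidt & Le Roux, 2013). Even so, RMSprop and Adam have a phase transition on (1). It is controlled by
$$\Theta_n=\operatorname{tr}(R^{-1})/n,$$
the sum of the features' variance inflation factors divided by the sample size.

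### 1.1 Main Contributions

- **Ordinary hyper-parameters work on well-conditioned data.** We prove global convergence of the last iterate for fixed $\beta_2$, while $n$ and $d$ tend to infinity (Theorem 4.1).
- **Failure is typical on collinear data.** For every $\beta_1^2<\beta_2<1$ there are Gaussian ensembles on which the loss blows up with high probability (Theorem 4.2). For large $\Theta_n$ we locate the transition in $1-\beta_2$ within a factor $4/3$. It is proportional to $B/\sqrt{\Theta_n}$ (Corollary 4.1).
- **One collinearity gives an exact law.** With a single small eigenvalue, we determine the limiting probabilities of global convergence and of divergence to infinity (Theorem 4.3).

To our knowledge, these are the first matching convergence and failure results for $\beta_2$ on a random data model.

## 2 Preliminaries

Fix a batch size $B$ dividing $n$, and fix $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. RMSprop is the case $\beta_1=0$ of the following algorithm.

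**Algorithm 1 (Adam).** Set $m_0=v_0=0$ and $\eta_t=\eta/\sqrt t$. For $t=1,2,\dots$, draw a batch of $B$ indices, let $g_t$ be the sum of $\nabla f_j(x_t)$ over the batch, and set
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\,g_t\circ g_t,$$
$$u_t=m_t/\sqrt{v_t},\qquad x_{t+1}=x_t-\eta_tu_t.$$

Operations on vectors are component-wise, and $0/0=0$. Averaging the batch instead of summing it gives the same iterates. We add no stabilizing constant to the denominator. All results hold both for random reshuffling and for sampling with replacement.

"With high probability" (w.h.p.) means with probability tending to 1 as $d\to\infty$, over the data and the starting point. Given these, an event holds *for small steps* if its probability over the batches tends to 1 as $\eta\to0$. We say that the algorithm *converges globally* on a data set if, for every $x_1$ and every $\eta>0$, almost surely
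$$\|x_t-x^*\|=O(\log t/\sqrt t).$$
The implied constant may depend on the data and on the run. Throughout, $\lambda$ is the smallest eigenvalue of $R$.

### 2.1 Related Work

Zhang et al. (2022; 2026) extend the result of Shi et al. to all $\beta_1<\sqrt{\beta_2}$, and they exhibit a convergent and a divergent region in the $(\beta_1,\beta_2)$ plane. Their results are worst-case, and their sufficient threshold tends to 1 as the number of batches grows. Heilman & Mohanty (2026) give further online counter-examples. Other analyses obtain vanishing error by tying $\beta_2$ to the horizon (Défossez et al., 2022).

Dereich & Jentzen (2024) identify the vector field that Adam follows. They and Dereich et al. (2025) study how its zeros are displaced from the minimizer of a noisy problem. We use the same field, without the stabilizer. In (1) every sample gradient vanishes at the minimizer, so the issue is stability. Xiao et al. (2025) derive risk curves for signSGD on Gaussian data, with fresh samples and a well-conditioned covariance. Our instability comes from reusing ill-conditioned data. Sign-based adaptive filters have long been known to fail on particular inputs (Dasgupta & Johnson, 1986; Sethares et al., 1988). The ratio $(1-\beta_2)/B$ also appears in the scaling rule of Malladi et al. (2022) and in the rare-token analysis of Kar (2026).

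Our proofs borrow three ideas. We pass from iterates to a differential inclusion, as in Benaïm et al. (2005). We handle adaptivity with the random rotations used in oracle lower bounds (Woodworth & Srebro, 2016; Carmon et al., 2020). The resulting correlation identities are of the kind that Sompolinsky et al. (1988) derived for random networks.

## 3 Where the threshold comes from

We first define the constants in our theorems. Put $\alpha_i=(1-\beta_1)\beta_1^i$ and $b_i=(1-\beta_2)\beta_2^i$ for $i\ge0$. Let $a,r$ be independent standard normal variables. Let $\gamma_0,\gamma_1,\dots$ be independent sums of $B$ independent copies of $ar$, and let $\gamma'$ be a sum of $B-1$ further copies. With $v^{(i)}=\sum_{j\ne i}b_j\gamma_j^2$, define
$$\psi(g)=B\sum_{i\ge0}\alpha_i\,\mathbb E\,\frac{g+\gamma'}{\sqrt{b_i(g+\gamma')^2+v^{(i)}}},\qquad \mu=\mathbb E[ar\,\psi(ar)],\qquad h(g)=\frac{\psi(g)}\mu-g.\tag{2}$$
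The function $\psi$ is the total effect of one sample gradient $g$ on all later updates. It is odd, strictly increasing and bounded, so $\mu>0$. The function $h$ measures how far this effect is from linear.

Let $e_p$ be the orthonormal Hermite polynomials, and put $h_{pq}=\mathbb E[h(ar)e_p(a)e_q(r)]$. This coefficient vanishes unless $p$ and $q$ are both odd, and $h_{11}=0$. Define
$$F(c)=\sum_{p\ge3,\;q\ge1}h_{pq}^2\,c^q,\qquad \sigma_-^2=F'(0),\qquad\sigma_+^2=F(1),$$
$$N=N(h)=\sup_g\frac{|h'(g)|+|h''(g)|}{1+g^4}.$$

**Lemma 3.1.** *The derivatives $h',h''$ are bounded, $0<\sigma_-\le\sigma_+<\infty$, and $\sigma_-$ is continuous in $\beta_2$. As $\delta=1-\beta_2\to0$ with $\beta_1$ and $B$ fixed,*
$$h(g)=-\frac{\delta}{2B}(g^3-9g)+o(\delta)$$
*in the norm $N(\cdot)$. Consequently $N\le6\delta/B$ for small $\delta$, and*
$$\sigma_-\sim\sqrt{27/2}\;\delta/B,\qquad\sigma_+\sim\sqrt{45/2}\;\delta/B.$$

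Informally, the mechanism is as follows. The gradient is a combination of the vectors $a_j$, so it is small along any direction in which the features barely vary. The component-wise cubes of the $a_j$ are not small along such a direction. Their contribution cancels over the population, but $n$ samples leave a residue of size $\sigma/\sqrt n$ in each direction, with $\sigma\approx\sigma_\pm$. Every epoch reproduces this residue, so decreasing the step size does not remove it.

Along an eigenvector with eigenvalue $\lambda_i$, the gradient balances the residue once that direction carries a loss of about $\sigma^2f/(n\lambda_i)$. Summing over $i$, a loss $f$ regenerates a loss $\sigma^2\Theta_nf$. We should therefore expect a transition at $\sigma^2\Theta_n=1$. Table 1 summarizes what we prove, with $\Theta=\lim\Theta_n$.

| Features | Condition | Outcome |
|---|---|---|
| well conditioned | none | global convergence (Thm. 4.1) |
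| many collinearities | $\sigma_+^2\Theta<1$ | loss falls by any factor (Thm. 4.2) |
| many collinearities | $\sigma_-^2\Theta>1$ | loss grows by any factor (Thm. 4.2) |
| one collinearity | $\Theta>0$ | divergence with probability $\Phi\big(-1/(\sigma_+\sqrt\Theta)\big)$ (Thm. 4.3) |

*Table 1: Behavior of Algorithm 1 on problem (1). Here $\Phi$ is the standard normal distribution function.*

## 4 Convergence and Divergence Results

We start with a sufficient condition for convergence, and then show that its order is sharp for collinear features. The proofs are in the appendix.

### 4.1 General Features

**Theorem 4.1** (global convergence). *There is $c_K>0$, depending only on $K$, such that the following holds. Under Assumption 1.1, if*
$$\frac{N^2d}{n\lambda}\le c_K,$$
*then w.h.p. Algorithm 1 converges globally.*

**Remark 1.** If $n\lambda/d\to\infty$, the condition eventually holds for every $\beta_1^2<\beta_2<1$. This covers all designs of bounded condition number. For $\beta_2$ near 1, Lemma 3.1 shows that $1-\beta_2\le\frac16B\sqrt{c_Kn\lambda/d}$ suffices. So more data enlarge the safe range of $\beta_2$, whereas the worst-case conditions shrink it.

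### 4.2 Collinear Features

**Assumption 4.1.** *The matrix $R$ has $k$ eigenvalues in $[\lambda,K\lambda]$, and the others lie in $[1/K,K]$. Moreover, $\max_{l\ne l'}|R_{ll'}|\to0$ and $\Theta_n\to\Theta\in(0,\infty]$. The vector $R^{1/2}(x_1-x^*)$ is uniform on the unit sphere and independent of the data.*

The condition on the off-diagonal entries holds, for example, after standardizing a covariance matrix that has such a spectrum and uniformly random eigenvectors.

**Theorem 4.2** (phase transition). *Suppose Assumptions 1.1 and 4.1 hold with $k\ge d/K$. There is $c>0$ such that for every fixed $M>1$, w.h.p. and for small steps:*

*(a) if $\sigma_-^2\Theta>1$, the loss rises above $Mf(x_1)$ before it falls below $cf(x_1)$;*

*(b) if $\sigma_+^2\Theta<1$, the loss falls below $f(x_1)/M$ before it rises above $f(x_1)/c$.*

Since $\sigma_->0$, no choice of $(\beta_1,\beta_2,B)$ is safe on all these ensembles. In terms of $\beta_2$, the theorems read as follows.

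**Corollary 4.1.** *Fix $\beta_1$, $B$ and $\underline\beta\in(\beta_1^2,1)$. There are $\Theta_0=\Theta_0(\beta_1,B,\underline\beta)$ and $c_K'>0$ such that, in the setting of Theorem 4.2 with $\Theta_0\le\Theta<\infty$ and $\beta_2\in[\underline\beta,1)$:*

- *if $1-\beta_2\ge0.28\,B/\sqrt\Theta$, conclusion (a) holds;*
- *if $1-\beta_2\le0.21\,B/\sqrt\Theta$, conclusion (b) holds;*
- *if $1-\beta_2\le c_K'B/\sqrt\Theta$, then w.h.p. the algorithm converges globally.*

**Remark 2.** The critical $1-\beta_2$ is proportional to the batch size, and to leading order the window does not depend on $\beta_1$. For ResNet-18 with $B=8,16,32$, Table 2 of Shi et al. places the critical $1-\beta_2$ in $[0.01,0.05]$, $[0.05,0.1]$ and $[0.1,0.2]$. This is compatible with proportionality, although our theorems do not cover neural networks.

Theorem 4.2 fixes the factor $M$ before the dimension grows. With one small eigenvalue we can follow the algorithm for all time. An example is a set of exchangeable features whose sum is nearly zero.

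**Theorem 4.3** (divergence to infinity). *Suppose Assumptions 1.1 and 4.1 hold with $k=1$, and that $n/(d^2\log^6n)\to\infty$. There is an event $\mathcal D$, determined by the data, with*
$$\mathbb P(\mathcal D)\to\Phi\Big(-\frac1{\sigma_+\sqrt\Theta}\Big),$$
*such that the following holds w.h.p. Outside $\mathcal D$, the algorithm converges globally. On $\mathcal D$, for small steps,*
$$\liminf_{t\to\infty}\|x_t-x^*\|/\sqrt t>0,$$
*so the loss and the gradient norm tend to infinity.*

**Remark 3.** For $\Theta=\infty$ the limit is $1/2$, whatever the hyper-parameters. In particular, Algorithm 1 with $(\beta_1,\beta_2)=(0.9,0.999)$ diverges on asymptotically half of these data sets.

## 5 Conclusion

The phase transition in $\beta_2$ occurs on random convex problems that interpolate their data. Its location is set by the batch size, the sample size and the collinearity of the features.

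Some questions remain open. We have not decided what happens when $\sigma_-^2\Theta\le1\le\sigma_+^2\Theta$. With many small eigenvalues we prove growth by every fixed factor, but not divergence as $t\to\infty$ at fixed $d$. Our proofs also need $n$ to exceed $d$ by a polylogarithmic factor, so they do not cover square or overparameterized systems.

## A Appendix: Proofs

Translate so that $x^*=0$. Write $a_j=R^{1/2}z_j$ with $z_j$ standard Gaussian, and put $y=R^{1/2}x$. Then $\nabla f_j=\langle z_j,y\rangle a_j$. Let $\mathbb E_n$ denote the average over the sample, and set
$$\varepsilon=\sqrt{d/n},\qquad\varepsilon_1=\varepsilon\sqrt{\log n},\qquad\varepsilon_2=\varepsilon^2\log^3n.$$
Assumption 1.1 gives $\varepsilon_1\to0$ and $\varepsilon_1^2\le\varepsilon_2=o(\varepsilon)$. Unless stated otherwise, $c$ and $C$ may depend on $\beta_1,\beta_2,B,K,\Theta$ but not on $n$ or $d$. Constants $C_K$ depend only on $K$, and $C_0$ is absolute.

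We use Bernstein's inequality, Gaussian concentration and the Gaussian Poincaré inequality in their standard forms (Boucheron et al., 2013). The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). Hence w.h.p. the matrix $\hat Z=\mathbb E_nzz^\top$ satisfies
$$\|\hat Z-I\|\le3\varepsilon,\qquad\text{and so}\qquad f=\tfrac12y^\top\hat Zy=\big(\tfrac12+o(1)\big)\|y\|^2.\tag{3}$$
By Cauchy–Schwarz, every coordinate of $u_t$ is bounded by $(\sum_i\alpha_i^2/b_i)^{1/2}\le C$.

### A.1 Proof of Lemma 3.1

We first bound $\mathbb E(v^{(i)})^{-3}$, uniformly in $i$ and in $\beta_2\in[\underline\beta,1)$ for any fixed $\underline\beta>0$. Conditioning on the $r$-factors gives $\mathbb P(|\gamma_j|\le s)\le C\sqrt s$. So the mean of 16 copies of $\gamma_j^2$ has a finite moment of order $-3$. By Jensen's inequality, the same bound holds for the mean of any $\ell\ge16$ copies. For $\ell=\lceil16/\delta\rceil$ we have $b_j\ge c/\ell$ whenever $j\le\ell$. Thus $v^{(i)}$ dominates a constant times such a mean, which proves the bound.

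The first two derivatives of $s\mapsto s/\sqrt{bs^2+v}$ are bounded by $v^{-1/2}$ and $3\sqrt b/v$. Hence $h'$ and $h''$ are bounded, and $\sigma_+<\infty$.

Since $h_{11}=0$, the number $\sigma_-$ is the $L^2$ norm of $a\mapsto\mathbb E_r[r\,h(ar)]$. It is continuous in $\beta_2$ by dominated convergence. If it were zero, then $\mathbb E_r[r\psi(ar)]=\mu a$, which is impossible because $\psi$ is bounded.

For the expansion, write
$$\frac{s}{\sqrt{bs^2+v}}=\frac s{\sqrt v}-\frac{bs^3}{2v^{3/2}}+T(s),\qquad|T^{(j)}(s)|\le C_0b^2v^{-5/2}|s|^{5-j}\quad(j=0,1,2).$$
As $\delta\to0$, we have $v^{(i)}\to B$ in $L^2$ uniformly in $i$, and $\sum_i\alpha_ib_i\sim\delta$. With the negative-moment bound, this gives $\psi(g)=c_1g+c_3g^3+O(\delta^2)$ in the norm $N(\cdot)$, where $c_1\to\sqrt B$ and $c_3\sim-\delta/(2\sqrt B)$. Since $\mathbb E(ar)^4=9$, we get $\mu=c_1+9c_3+O(\delta^2)$. The expansion of $h$ follows.

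Finally, $N(g^3-9g)<12$, and $s^3=\sqrt6\,e_3(s)+3e_1(s)$. Hence $\sigma_-^2\sim54\,(\delta/2B)^2$ and $\sigma_+^2\sim(54+36)(\delta/2B)^2$. ∎

### A.2 Uniform deviation bounds

Write $\|\cdot\|_{\rm se}$ for the sub-exponential norm.

**Lemma A.1.** *Let $\tilde h$ be odd and $C^2$, and let $z$ be a standard Gaussian vector of any dimension. For $\|u\|,\|y\|\le1$ and a matrix $Q$ with $\|Q\|\le\sqrt K$, put $X_{u,y,Q}=\langle u,\tilde h(\langle z,y\rangle Qz)\rangle$. Then*
$$\|X_{u,y,Q}\|_{\rm se}\le C_K\|\tilde h'\|_\infty,$$
$$\|X_{u,y,Q}-X_{u',y',Q'}\|_{L^2}\le C_KN(\tilde h)\big(\|u-u'\|+\|y-y'\|+\|Q-Q'\|\big).$$

*Proof.* Write $z=z_\parallel+z_\perp$, where $z_\parallel$ is the projection on $\operatorname{span}(y,y')$. Condition on $z_\parallel$. This fixes $r=\langle z,y\rangle$ and $r'=\langle z,y'\rangle$.

The function $w\mapsto\langle u,\tilde h(rQw)\rangle$ is odd, and it is Lipschitz with constant $L=\sqrt K|r|\,\|\tilde h'\|_\infty$. Its value at $z_\perp$ is therefore centered and sub-Gaussian with parameter $L$. Its value at $z$ differs from this by at most $L\|z_\parallel\|$. Since $z_\parallel$ has dimension at most two, the first bound follows.

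For the second bound, first let $u=u'$ and put $T(w)=\langle u,\tilde h(rQw)-\tilde h(r'Q'w)\rangle$. This function is odd, so $T(z_\perp)$ is centered. The Poincaré inequality and integration along the segment from $z_\perp$ to $z$ give
$$\mathbb E_\perp T(z)^2\le2(1+\|z_\parallel\|^2)\sup_{0\le s\le1}\mathbb E_\perp\|\nabla T(sz_\parallel+z_\perp)\|^2.$$
Moreover,
$$\|\nabla T(w)\|\le\|rQ-r'Q'\|\,\|u\circ\tilde h'(rQw)\|+\|r'Q'\|\,\big\|u\circ\big(\tilde h'(rQw)-\tilde h'(r'Q'w)\big)\big\|.$$
For any matrix $A$, each coordinate of $A(sz_\parallel+z_\perp)$ is Gaussian, with mean and standard deviation bounded by $\|A\|(1+\|z_\parallel\|)$. By the mean value theorem, the supremum above is at most $C_KN(\tilde h)^2\|rQ-r'Q'\|^2(1+\|z_\parallel\|)^{20}$. Now use
$$\|rQ-r'Q'\|\le\|z_\parallel\|\big(\sqrt K\|y-y'\|+\|Q-Q'\|\big)$$
and integrate over $z_\parallel$. A change of $u$ is handled by the case $Q'=0$ and linearity in $u$. ∎

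**Lemma A.2.** *Let $X_\theta(z)$ be indexed by a subset of the ball of radius 2 in $\mathbb R^{4d}$. Suppose that $\|X_\theta\|_{\rm se}\le C$, and that $\theta\mapsto X_\theta(z)$ is $n^C$-Lipschitz whenever $\|z\|\le n$. Suppose also that*
$$\|X_\theta\|_{L^2}\le s,\qquad\|X_\theta-X_{\theta'}\|_{L^2}\le s'\|\theta-\theta'\|,\qquad 1/n\le s\le s'\le n^C.$$
*Then, with probability at least $1-Ce^{-d}$,*
$$\sup_\theta|(\mathbb E_n-\mathbb E)X_\theta|\le C_0\,s\sqrt{\log(es'/s)}\;\varepsilon+C\varepsilon_2.$$

*Proof.* If $\|X\|_{\rm se}\le C$, splitting at the level $C\log n$ gives
$$\mathbb E|X|^p\le p!\,(\|X\|_{L^2}+1/n)^2(C\log n)^{p-2}\qquad(p\ge2).$$
By Bernstein's inequality, with probability at least $1-2e^{-\xi}$,
$$|(\mathbb E_n-\mathbb E)X|\le C_0(\|X\|_{L^2}+1/n)\sqrt{\xi/n}+C\xi\log n/n.$$
Take $2^{-i}$-nets of the index set for $\lceil\log_2(s'/s)\rceil\le i\le C\log n$. The $i$-th net has at most $e^{C_0d(i+1)}$ points. Apply the last bound to the points of the first net and to the links between consecutive nets, with $\xi$ a large absolute multiple of $d(i+1)$. Summing over $i$ gives the stated bound on the finest net. On the event $\max_j\|z_j\|\le n$, whose complement has probability at most $Ce^{-d}$, the remaining error is at most $1/n$. ∎

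For $\|y\|=1$ define
$$G(y,Q)=(\mathbb E_n-\mathbb E)\,h(\langle z,y\rangle Qz).$$
Fix matrices $Q,Q'$ of norm at most $\sqrt K$ and a number $\xi\in[1/n,1]$. The two lemmas show that w.h.p.
$$\sup_y\|G(y,Q)\|\le C_KN\varepsilon+C\varepsilon_2,\tag{4}$$
$$\|G(y,Q)-G(y',Q')\|\le C\xi\sqrt{\log(e/\xi)}\,\varepsilon+C\varepsilon_2\quad\text{whenever }\|y-y'\|+\|Q-Q'\|\le\xi.\tag{5}$$

### A.3 The mean update

For a law $P$ on $\mathbb R$, now let $\gamma_0,\gamma_1,\dots$ be independent sums of $B$ independent samples from $P$, and set
$$\mathcal A(P)=\mathbb E\,\frac{\sum_i\alpha_i\gamma_i}{(\sum_ib_i\gamma_i^2)^{1/2}}.$$
For $\|y\|=1$, let $\hat P_l$ be the empirical law of the $n$ numbers $a_{jl}\langle z_j,y\rangle$. The mean update is $H(y)=(\mathcal A(\hat P_l))_{l\le d}$, extended to $y\ne0$ by $H(y)=H(y/\|y\|)$.

Let $P_s$ be the law of a product of two standard normals with correlation $s$, and put $\varphi(s)=\mathcal A(P_s)$. For $\|y\|=1$ write
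$$\rho=R^{1/2}y,\qquad\hat\rho=R^{1/2}\hat Zy=\mathbb E_n[\langle z,y\rangle a].$$
The population version of $\hat P_l$ is $P_{\rho_l}$.

**Lemma A.3.** *On $[-1,1]$ we have $cs^2\le s\varphi(s)\le Cs^2$. W.h.p. $H$ is continuous and, for all unit vectors $y$,*
$$\|H(y)-\varphi(\rho)\|\le C\varepsilon_1,\tag{6}$$
$$\|H(y)/\mu-\hat\rho-G(y,R^{1/2})\|\le C(\|\rho\|+\varepsilon_1)^2.\tag{7}$$

*Proof.* **Step 1: a Fourier representation.** Let $\chi_P$ be the characteristic function of $P$, and let $W$ be standard normal. Define
$$S_P(\omega)=\frac{\operatorname{Im}\chi_P(\omega)}\omega,\qquad L_P(t)=\mathbb E\,e^{-t^2\gamma_0^2/2}=\mathbb E\,\chi_P(tW)^B,\qquad\Delta(P,P')=\sup_{\omega\neq0}\frac{|\chi_P(\omega)-\chi_{P'}(\omega)|}{|\omega|}.$$
The identities $v^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-s^2v/2}\,ds$ and $\gamma e^{-t^2\gamma^2/2}=\mathbb E[W\sin(tW\gamma)]/t$ give
$$\mathcal A(P)=\int S_P(\omega)\,U_P\,d\mathfrak m,\qquad U_P=\Big(\sum_{j=0}^{B-1}\chi_P(\omega)^j\,\overline{\chi_P(\omega)}^{\,B-1-j}\Big)\prod_{j\ne i}L_P\big(s\sqrt{b_j}\big).\tag{8}$$
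Here $\omega=s\sqrt{b_i}\,W$, and $\int(\cdot)\,d\mathfrak m$ stands for $\sqrt{2/\pi}\sum_i\alpha_i\int_0^\infty\mathbb E[W^2(\cdot)]\,ds$. Since $\chi_{P_0}$ is real, the same computation applied to (2) gives
$$\psi(g)=\int\frac{\sin\omega g}\omega\,U_{P_0}\,d\mathfrak m.\tag{9}$$

We have $|L_P(t)-L_{P'}(t)|\le Bt\,\Delta(P,P')$. Realizing $P_s$ as the law of $(sr+\sqrt{1-s^2}\,a)r$ shows that $s\mapsto P_s$ is $\Delta$-continuous, and that
$$|S_{P_s}|\le\Delta(P_s,P_0)\le2|s|.$$
By Dini's theorem there is $t_0$ with $L_{P_s}(t_0)\le\beta_2^2/2$ for all $s\in[-1,1]$. Call $P$ *regular* if $L_P(t_0)\le\beta_2^2$.

At least $2\log(s\sqrt\delta/t_0)/\log(1/\beta_2)$ indices $j$ satisfy $s\sqrt{b_j}\ge t_0$. So a product of factors $L(s\sqrt{b_j})$ from regular laws, with at most two indices omitted, is at most $C(1+s)^{-4}$. Telescoping the product in (8) and using $\sum_j\sqrt{b_j}<\infty$, we get for regular $P,P'$
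$$|U_P|\le\bar U,\qquad|U_P-U_{P'}|\le\bar U\,\Delta(P,P'),\qquad\bar U=C(1+|W|)(1+s)^{-3}\in L^1(\mathfrak m).\tag{10}$$
In particular, $\mathcal A$ is $\Delta$-continuous on regular laws with a finite mean.

**Step 2: the population field.** Mehler's formula gives $\int h\,dP_s=\sum_ph_{pp}s^p$ for $|s|\le1/2$. Hence $\int h\,dP_s=O(s^2)$ on $[-1,1]$. By (8)–(10),
$$\varphi(s)=\int\psi\,dP_s+O(s^2)=\mu s+O(s^2).$$
If $s>0$, then conditionally on its $r$-factors each $\gamma_i$ is Gaussian with positive mean. The $i$-th term of $\mathcal A(P_s)$ is the expectation of an odd increasing function of $\gamma_i$, strictly increasing for $i=0$. Hence $\varphi(s)>0$. Since $\varphi$ is odd and continuous, the first claim follows.

**Step 3: the empirical field.** W.h.p., for all unit $y$,
$$\sup_\omega\big\|\big(S_{\hat P_l}(\omega)-S_{P_{\rho_l}}(\omega)\big)_{l\le d}\big\|\le C\varepsilon_1,\qquad\max_l\Delta(\hat P_l,P_{\rho_l})\le C\varepsilon_1.\tag{11}$$
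For $|\omega|>n$ both bounds are trivial. For $|\omega|\le n$, apply Lemma A.2 with $s=C$ and $s'=n^C$, including $\omega/n$ in the index. For the first bound, use Lemma A.1 with the 1-Lipschitz function $\tilde h(g)=\sin(\omega g)/\omega$. For the second, use $|e^{i\omega g}-1|/|\omega|\le|g|$ and a union bound over $l$.

By (11), every $\hat P_l$ is regular, so $H$ is continuous. Now write
$$H_l-\varphi(\rho_l)=\int\Big[(S_{\hat P_l}-S_{P_{\rho_l}})U_{\hat P_l}+S_{P_{\rho_l}}(U_{\hat P_l}-U_{P_{\rho_l}})\Big]d\mathfrak m.$$
Minkowski's inequality, (10) and (11) give (6). Similarly, by (9),
$$H_l-\int\psi\,d\hat P_l=\int S_{\hat P_l}(U_{\hat P_l}-U_{P_0})\,d\mathfrak m,$$
and the vector on the right has norm at most $C(\|\rho\|+\varepsilon_1)^2$. Finally,
$$\frac1\mu\int\psi\,d\hat P_l=\hat\rho_l+G_l(y,R^{1/2})+\int h\,dP_{\rho_l},$$
where the last term is $O(\rho_l^2)$. This proves (7). ∎

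### A.4 From the mean update to the iterates

Fix data for which (11) holds and $\max_j\|z_j\|\le n$, with $n$ large. Let $\mathcal F_t$ be generated by the batches drawn before step $t$.

**Lemma A.4.** *There are $\tau$ and $\Lambda$, independent of $\eta$ and $x_1$, such that $\|y_t\|\ge\Lambda\eta_t$ implies*
$$\|\mathbb E[u_{t+\tau}\mid\mathcal F_t]-H(y_t)\|\le\varepsilon_2.$$

*Proof.* Let $\ell=\lceil C_1\log n\rceil$ with $C_1$ large, and let $\tau=n+\ell$. Under reshuffling, the last $\ell$ batches up to step $t+\tau$ belong to epochs that begin after step $t$. Given $\mathcal F_t$, they can therefore be coupled to independent uniform indices, with failure probability at most $(\ell B)^2/n$. With replacement no coupling is needed.

Rescale so that $\|y_t\|=1$. Bounded updates give $\|y_s-y_t\|\le C\sqrt d\,\eta_t|s-t|$ for all $s\ge1$. This is at most $\iota|s-t|$, where $\iota>0$ is as small as we like when $\Lambda$ is large.

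Fix a coordinate. Its gradient at step $t+\tau-i$ differs by at most $Cn^2\iota(\tau+i)$ from the gradient $\gamma_i$ of the same batch at $y_t$, and $|\gamma_i|\le Cn^2$. Terms with $i\ge\ell$ have weights at most $\beta_2^{i/2}$. Choose $C_1$ large and then $\iota$ small. On the coupling event, $m_{t+\tau}$ and $v_{t+\tau}$ are then within $n^{-10}$ of the two sums defining $\mathcal A(\hat P_l)$.

Regularity gives $\mathbb P(|\gamma_i|<c)\le\beta_2$ for a constant $c>0$. So with probability at least $1-1/n$, some $i\le\lceil\log n/\log(1/\beta_2)\rceil$ has $|\gamma_i|\ge c$. In that case $\sum_ib_i\gamma_i^2\ge c'/n$, and the two ratios differ by at most $1/n$. Both ratios are bounded, so their expectations differ by at most $C\ell^2/n$. Finally, $C\sqrt d\,\ell^2/n\le\varepsilon_2$. ∎

This leads to the differential inclusion
$$\dot y=-R^{1/2}\big(H(y)+\zeta\big),\qquad\|\zeta\|\le\varepsilon_2.\tag{12}$$
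A *trajectory* is a Lipschitz solution of (12), followed until it hits 0. A *test function* is a Lipschitz function $V$, positively homogeneous of degree one, that is $C^1$ near every nonzero point of $\{V\ge0\}$. Inequalities involving $\dot y$ or $\dot V=\langle\nabla V,\dot y\rangle$ are meant for all admissible $\zeta$.

**Lemma A.5.**

*(a) If a test function has $V>0$ and $\dot V<0$ at all $y\ne0$, the algorithm converges globally.*

*(b) If a test function has $V(y_1)>0$, and $\dot V>0$ at all nonzero points of $\{V\ge0\}$, then for small steps $\liminf_t\|y_t\|/\sqrt t>0$.*

*(c) Let $0<r_0<\|y_1\|<r_1$. Suppose that all trajectories from $y_1$ first leave the shell $r_0<\|y\|<r_1$ through its outer boundary, within a common finite time. Then for small steps $\|y_t\|\ge r_1/2$ occurs before $\|y_t\|\le r_0/2$. If instead they all leave through the inner boundary, then $\|y_t\|\le2r_0$ occurs before $\|y_t\|\ge2r_1$.*

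*Proof.* Constants in this proof may depend on the data. In (a) and (b), compactness gives $|\dot V|\ge2c>0$, and $\nabla V$ is uniformly continuous on the unit vectors of $\{V\ge0\}$. For $i>\tau$ put
$$D_i=-\big\langle\nabla V(y_{i-\tau}),\,R^{1/2}(u_i-\mathbb E[u_i\mid\mathcal F_{i-\tau}])\big\rangle$$
if $V(y_{i-\tau})>0$, and $D_i=0$ otherwise.

Suppose that $V(y_i)\ge\Lambda'\eta_i$ with $\Lambda'$ large. Then $y_{i-\tau}$ and the segment $[y_i,y_{i+1}]$ lie in $\{V>0\}$, at an arbitrarily small angle from each other, and Lemma A.4 applies at time $i-\tau$. Hence
$$V(y_{i+1})-V(y_i)-\eta_iD_i\ \ \begin{cases}\le-c\eta_i&\text{in (a)},\\ \ge c\eta_i&\text{in (b)}.\end{cases}\tag{13}$$
Along each residue class modulo $\tau+1$, the $D_i$ are bounded martingale differences. Azuma's inequality and a union bound give a finite random variable $\Xi$, tight uniformly in $\eta$, such that
$$\Big|\sum_{i=s}^{t-1}\eta_iD_i\Big|\le\Xi\Big(\log t\sum_{i=s}^{t-1}\eta_i^2\Big)^{1/2}\qquad\text{for all }\tau<s<t.\tag{14}$$

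(a) Let $s\in(\tau,t]$ be minimal such that $V(y_i)\ge\Lambda'\eta_i$ for all $s\le i<t$. Then $V(y_s)\le C\eta_s$, where $C$ may also depend on $y_1$ and $\eta$. By (13) and (14),
$$0\le V(y_t)\le C\eta_s-c\sum_{i=s}^{t-1}\eta_i+\Xi\Big(\log t\sum_{i=s}^{t-1}\eta_i^2\Big)^{1/2}.$$
For large $t$ this forces $s>t/2$. Maximizing the right side over $t-s$ then gives $V(y_t)\le C(1+\Xi^2)\eta_t\log t$.

(b) As long as (13) applies, $V(y_t)\ge V(y_1)+c\eta\sqrt t-C(1+\Xi)\eta\log t$. For bounded $\Xi$ and small $\eta$, the right side is at least $\frac12V(y_1)+\frac c2\eta\sqrt t$, which exceeds $\Lambda'\eta_t$. By induction, (13) applies forever.

(c) Interpolate the iterates linearly, giving step $i$ the duration $\eta_i$. These paths are uniformly Lipschitz. The bound (14) also holds for the coordinates of $u_i-\mathbb E[u_i\mid\mathcal F_{i-\tau}]$. On a bounded time interval their weighted sums are therefore $O(\Xi\eta\log(1/\eta))$. Take any sequence of runs with $\eta\to0$ and $\Xi$ bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. By Lemma A.4 and the continuity of $H$, the limit is a trajectory until it hits 0. So the conclusion cannot fail along such a sequence, and tightness of $\Xi$ completes the proof. ∎

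### A.5 Proof of Theorem 4.1

Take $V=(y^\top\hat Zy)^{1/2}$. By Lemma A.5(a), it suffices to show that $\langle\hat\rho,H+\zeta\rangle>0$ for all unit $y$. By (3), $\|\hat\rho-\rho\|\le C\varepsilon$ and $\|\hat\rho\|\ge\sqrt\lambda/2$.

If $\|\rho\|\ge C_1\varepsilon_1$ with $C_1$ large, then (6) and the bounds on $\varphi$ give
$$\langle\hat\rho,H+\zeta\rangle\ge c\|\rho\|^2-C\varepsilon_1(\|\rho\|+\varepsilon_1)>0.$$
Otherwise, (7) and (4) give
$$\|(H+\zeta)/\mu-\hat\rho\|\le C_KN\varepsilon+C\varepsilon_2\le2C_KN\varepsilon\le2C_K\sqrt{c_K\lambda}.$$
For small $c_K$ this is less than $\|\hat\rho\|$, so the inner product is again positive. ∎

### A.6 The weak directions

From now on Assumption 4.1 holds. Then $\lambda\le d/\operatorname{tr}(R^{-1})\le C\varepsilon^2$. Let $\Pi$ project on the *weak space*, spanned by the eigenvectors of the $k$ small eigenvalues. Put $y_{\rm w}=\Pi y$, $y_{\rm s}=y-y_{\rm w}$ and $Q^\circ=R^{1/2}(I-\Pi)$. For a unit vector $\theta$ in the weak space define
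$$X(\theta)=\Pi\,h(\langle z,\theta\rangle Q^\circ z),\qquad G^\circ(\theta)=\mathbb E_nX(\theta).$$
The vector $X(\theta)$ is centered, because $\langle z,\theta\rangle$ is symmetric and independent of $Q^\circ z$. Thus $G^\circ(\theta)=\Pi G(\theta,Q^\circ)$.

**Lemma A.6.** *Let $b_*=C_2\varepsilon_1$ with $C_2$ large. W.h.p. the inclusion (12) has the following properties.*

*(i) If $\|y_{\rm s}\|\ge b_*\|y_{\rm w}\|$, then*
$$\frac d{dt}\|y_{\rm s}\|\le-c\,\frac{\|y_{\rm s}\|}{\|y\|},\qquad\|\dot y_{\rm w}\|\le C\sqrt\lambda\,\frac{\|y_{\rm s}\|}{\|y\|}.$$

*(ii) If $\|y_{\rm s}\|\le2b_*\|y_{\rm w}\|$, then with $\theta=y_{\rm w}/\|y_{\rm w}\|$,*
$$\dot y_{\rm w}=-\mu R\theta-\mu R^{1/2}G^\circ(\theta)+O(\sqrt\lambda\,\varepsilon_2).$$

*Proof.* Let $\|y\|=1$. We have $\|\Pi\rho\|\le C\varepsilon$, while $\|(I-\Pi)\rho\|$ is comparable to $\|y_{\rm s}\|$.

In case (i), $\|y_{\rm s}\|\ge b_*/2$. By Lemma A.3, for large $C_2$,
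$$\langle(I-\Pi)\rho,H+\zeta\rangle\ge c\|\rho\|^2-C\varepsilon_1\|\rho\|\ge c'\|y_{\rm s}\|^2,\qquad\|H+\zeta\|\le C\|y_{\rm s}\|.$$
These give the two claims, since $\|\Pi R^{1/2}\|\le\sqrt{K\lambda}$.

In case (ii), the quantities $\|\rho\|$, $\|y-\theta\|$ and $\|R^{1/2}-Q^\circ\|$ are all $O(\varepsilon_1)$. By (7) and (5), $H/\mu=\hat\rho+G(\theta,Q^\circ)+O(\varepsilon_2)$. By (3), $\Pi\hat\rho=R^{1/2}\theta+O(\sqrt\lambda\,\varepsilon_1)$, and this error is also $O(\varepsilon_2)$. Substitute both in (12). ∎

**Lemma A.7.** *Uniformly over unit vectors $\theta,\theta'$ in the weak space,*
$$\big\|\mathbb E[X(\theta)X(\theta')^\top]-F(\langle\theta,\theta'\rangle)\,\Pi\big\|\to0.$$

*Proof.* Let $z'$ be an independent copy of $z$. The vector $Q^\circ z+R^{1/2}\Pi z'$ has law $\mathcal N(0,R)$ and is independent of $\Pi z$. By Lemma A.1 in dimension $2d$, substituting it for $Q^\circ z$ changes the covariance by $O(\sqrt\lambda)$ in operator norm. After the substitution, orthogonality of Hermite polynomials gives the covariance
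$$\sum_{p,q}h_{pq}^2\langle\theta,\theta'\rangle^q\;\Pi R^{\circ p}\Pi,$$
where $R^{\circ p}$ is the entry-wise power. The terms with $p=1$ contribute $O(\lambda)$. For $p\ge3$, the bound $\sum_{l'}R_{ll'}^2\le K$ gives
$$\|R^{\circ p}-I\|\le\max_l\sum_{l'\ne l}|R_{ll'}|^3\le K\max_{l\ne l'}|R_{ll'}|\to0.\qquad∎$$

### A.7 Proof of Theorem 4.2 and Corollary 4.1

**Step 1: the reduced equation.** Condition on $y_1$ and put $w_0=\Pi y_1$. Since $k\ge d/K$, w.h.p. $c\le\|w_0\|\le1$.

By Lemma A.6(i), the quantity $\|y_{\rm s}\|-b_*\|y_{\rm w}\|$ decreases at rate at least $cb_*$ while it is positive. So every trajectory enters the cone $\|y_{\rm s}\|\le b_*\|y_{\rm w}\|$ within a common finite time, and stays there. Until it enters, $\|\dot y_{\rm w}\|\le-C\sqrt\lambda\,\frac d{dt}\|y_{\rm s}\|$. Thus $y_{\rm w}$ moves by $O(\sqrt\lambda)$ in this phase, and $c\le\|y\|\le2$.

On the weak space define
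$$D=(R/\lambda)^{1/2},\qquad\kappa=\sqrt{\lambda n/k},\qquad g(w)=\sqrt{n/k}\;\|w\|\,G^\circ(w/\|w\|),$$
with $g(0)=0$, and write $\overline{\operatorname{tr}}=\frac1k\operatorname{tr}$. Then $I\preceq D\preceq\sqrt K\,I$, $\kappa\le C$, and
$$\overline{\operatorname{tr}}(D^{-2})/\kappa^2\to\Theta.\tag{15}$$
Start a new clock on entry to the cone, with $ds=\mu\sqrt{\lambda k/n}\,dt/\|y_{\rm w}\|$. By Lemma A.6(ii), the path $w=y_{\rm w}$ satisfies
$$w'=-\kappa D^2w-Dg(w)+o(1)\|w\|,\qquad w(0)=w_0+o(1).\tag{16}$$
Fix $\xi\in(0,1)$ and put $\ell_\xi=\sqrt{\log(e/\xi)}$. Use (4), and apply (5) along arcs cut into pieces of length at most $\xi$. W.h.p., for all $w,\tilde w$,
$$\|g(w)\|\le C\|w\|,\qquad\|g(w)-g(\tilde w)\|\le C\ell_\xi\big(\|w-\tilde w\|+\xi\|w\|\big).\tag{17}$$
Fix $T$. On $[0,T]$ we have $ce^{-CT}\le\|w\|\le Ce^{CT}$. So every trajectory covers this interval within a common finite amount of the original time.

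**Step 2: correlations along trajectories.** Define
$$\mathcal K(w,\tilde w)=\|w\|\|\tilde w\|\,F\Big(\frac{\langle w,\tilde w\rangle}{\|w\|\|\tilde w\|}\Big).$$
Let $A$ be a deterministic matrix on the weak space with $\|A\|\le C$. We claim that
$$\langle g(w),Ag(\tilde w)\rangle=\overline{\operatorname{tr}}(A)\,\mathcal K(w,\tilde w)+o_{\mathbb P}(1),\qquad\langle w_0,Ag(w)\rangle=o_{\mathbb P}(1),\tag{18}$$
uniformly over solutions of (16) and over $w=w(s)$, $\tilde w=w(s')$ with $s,s'\le T$.

*Fixed points.* For deterministic unit vectors $w,\tilde w$, the first inner product equals $\frac1{nk}\sum_{i,j}\langle X_i(w),AX_j(\tilde w)\rangle$, where $X_j$ is $X$ evaluated at $z_j$. Lemma A.7 gives its mean. By Lemma A.1, $\mathbb E\|X\|^4\le Ck^2$ and $\|\mathbb EXX^\top\|\le C$. So the diagonal terms contribute variance $O(1/n)$. Each off-diagonal summand has second moment $O(k)$, and summands with different unordered pairs $\{i,j\}$ are uncorrelated. They therefore contribute variance $O(1/k)$. The second inner product is centered and has variance $O(1/k)$. This proves (18) at fixed points. By (17) and a finite net, (18) holds uniformly on bounded subsets of any deterministic subspace of fixed dimension.

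*Euler iterates.* Let $w_{i+1}=w_i-\xi(\kappa D^2w_i+Dg(w_i))$ for $0\le i<m=\lceil T/\xi\rceil$. These points depend on $g$. However, rotating every $\Pi z_j$ preserves the law of the data and leaves $Q^\circ z_j$ unchanged. So $g$ has the law of $\tilde g\circ O$, where $\tilde g$ is a copy of $g$ and $O$ is an independent Haar orthogonal map of the weak space.

In this representation, Gram–Schmidt gives orthonormal vectors $q_0,\dots,q_m$ with $w_i\in\operatorname{span}(q_0,\dots,q_i)$. If $w_i$ adds no new direction, choose $q_i$ by a fixed rule. The vectors $q_0,\dots,q_i$ are functions of $\tilde g$ and $Oq_0,\dots,Oq_{i-1}$. Given these, $Oq_i$ is uniform among the unit vectors orthogonal to $Oq_0,\dots,Oq_{i-1}$. Hence the frame $(Oq_i)_{i\le m}$ is independent of $\tilde g$. Its span contains every $Ow_i$. Since $g(w_i)=\tilde g(Ow_i)$ and $O$ preserves $\mathcal K$, the previous paragraph gives (18) at the Euler iterates.

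*Trajectories.* By (17) and Grönwall's inequality, w.h.p. every solution of (16) satisfies
$$\|w(s)-w_{\lfloor s/\xi\rfloor}\|+\|g(w(s))-g(w_{\lfloor s/\xi\rfloor})\|\le C_T\,\xi\,\ell_\xi^2\,e^{CT\ell_\xi}+o(1)\qquad(s\le T).$$
The first term on the right tends to 0 as $\xi\to0$. Letting $d\to\infty$ and then $\xi\to0$ proves the claim.

**Step 3: growth.** Suppose $\sigma_-^2\Theta>1$. For $\nu>0$ put $E=(\nu I+\kappa D^2)^{-1}$. Since $D\succeq I$, we have $D^2E^2\succeq D^{-2}/(\nu+\kappa)^2$. By (15) and $\overline{\operatorname{tr}}(D^{-2})\ge1/K$, there are constants $\nu>0$ and $\vartheta>1$ such that $\sigma_-^2\,\overline{\operatorname{tr}}(D^2E^2)\ge\vartheta$ for large $d$.

For $S\le T$ set
$$Y=\int_0^Se^{-\nu s}w(s)\,ds,\qquad J=\int_0^Se^{-\nu s}g(w(s))\,ds.$$
Multiplying (16) by $e^{-\nu s}$ and integrating by parts gives
$$Y+e^{-\nu S}Ew(S)=Ew_0-EDJ+o(1).$$
By (18), the squared norm of the right side is
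$$\|Ew_0\|^2+\overline{\operatorname{tr}}(D^2E^2)\int_0^S\!\!\int_0^Se^{-\nu(s+s')}\mathcal K(w(s),w(s'))\,ds\,ds'+o_{\mathbb P}(1).$$
The power series $F$ has nonnegative coefficients. By the Schur product theorem, $\mathcal K(w,\tilde w)-\sigma_-^2\langle w,\tilde w\rangle$ is a positive semidefinite kernel. So the double integral is at least $\sigma_-^2\|Y\|^2$.

Also $\|Ew_0\|^2\ge c$ and $\|E\|\le1/\nu$. It follows that
$$\frac{e^{-\nu S}}\nu\|w(S)\|\ge\sqrt{c+\vartheta\|Y\|^2}-\|Y\|-o_{\mathbb P}(1)\ge\sqrt{c(1-1/\vartheta)}-o_{\mathbb P}(1),$$
where the last step is Cauchy–Schwarz. Thus w.h.p. every solution has $\|w(S)\|\ge c'e^{\nu S}$ on $[0,T]$, with $c'$ independent of $T$. Choose $T$ large in terms of $M$. Lemma A.5(c) and (3) give part (a).

**Step 4: decay.** Suppose $\sigma_+^2\Theta<1$. By (15), there are constants $\nu>0$ and $\vartheta<1$ such that, for large $d$, $\nu<\kappa$ and $\sigma_+^2\,\overline{\operatorname{tr}}(D^{-2})\le\vartheta(\kappa-\nu)^2$. Variation of constants gives
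$$w(S)=e^{-\kappa D^2S}w_0-\int_0^SDe^{-\kappa D^2(S-s)}g(w(s))\,ds+o(1).$$
Take squared norms and apply (18). The matrices that occur are Lipschitz in the time variables, so (18) holds uniformly over them. Since $|F|\le\sigma_+^2$,
$$\|w(S)\|^2\le e^{-2\kappa S}+\sigma_+^2\,\overline{\operatorname{tr}}\bigg[\Big(\int_0^SDe^{-\kappa D^2(S-s)}\|w(s)\|\,ds\Big)^2\bigg]+o_{\mathbb P}(1).$$
Let $\Omega=\sup_{s\le T}e^{\nu s}\|w(s)\|$. The integral is at most $\Omega e^{-\nu S}D^{-1}/(\kappa-\nu)$, eigenvalue by eigenvalue. Hence $\Omega^2\le1+\vartheta\Omega^2+o_{\mathbb P}(1)$. So w.h.p. $\|w(S)\|\le Ce^{-\nu S}$ on $[0,T]$, with $C$ independent of $T$. Lemma A.5(c) and (3) give part (b). ∎

**Proof of Corollary 4.1.** We have $0.28\sqrt{27/2}>1>0.21\sqrt{45/2}$. By Lemma 3.1, the first two claims therefore hold whenever $1-\beta_2\le\delta_0$, for some $\delta_0>0$. For large $\Theta$, the second claim concerns only this range. On $[\underline\beta,1-\delta_0]$, the continuous positive function $\sigma_-$ is bounded below, so there $\sigma_-^2\Theta>1$ for large $\Theta$.

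For the third claim, $\operatorname{tr}(R^{-1})\ge d/(K^2\lambda)$ gives
$$\frac{N^2d}{n\lambda}\le\frac{36K^2(1-\beta_2)^2\,\Theta_n}{B^2}.$$
So Theorem 4.1 applies if $c_K'$ is small. ∎

### A.8 Proof of Theorem 4.3

Let $\theta$ be a unit eigenvector for $\lambda$, and define
$$Z=\sqrt\lambda+\langle\theta,G^\circ(\theta)\rangle,\qquad\mathcal D=\{Z<0\}.$$
Since $\Theta_n=1/(n\lambda)+O(d/n)$, we have $n\lambda\to1/\Theta$. The variable $\langle\theta,X(\theta)\rangle$ is centered and has bounded sub-exponential norm. By Lemma A.7, its variance tends to $\sigma_+^2$. Lyapunov's central limit theorem gives
$$\sqrt n\,Z\Rightarrow\mathcal N(\Theta^{-1/2},\sigma_+^2),$$
which yields the limit of $\mathbb P(\mathcal D)$.

The assumption on $n$ says that $\sqrt n\,\varepsilon_2\to0$. Hence $|Z|/\varepsilon_2\to\infty$ in probability. Since $G^\circ$ is odd, Lemma A.6(ii) gives
$$\frac d{dt}\|y_{\rm w}\|=-\mu\sqrt\lambda\,\big(Z+O(\varepsilon_2)\big)\qquad\text{when }s:=\frac{\|y_{\rm s}\|}{b_*\|y_{\rm w}\|}\le2.$$
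W.h.p. this derivative has the sign of $-Z$.

Let $q(s)$ equal $0$ on $[0,1]$, $(s-1)^2/2$ on $[1,2]$, and $s-3/2$ on $[2,\infty)$. For a constant $\gamma$, consider
$$V=\|y_{\rm w}\|\big(1+\gamma q(s)\big),$$
extended continuously to $y_{\rm w}=0$. Its partial derivatives with respect to $\|y_{\rm w}\|$ and $\|y_{\rm s}\|$ are
$$V_{\rm w}=1+\gamma(q-sq'),\qquad V_{\rm s}=\gamma q'/b_*.$$
Here $q-sq'$ equals $0$ on $[0,1]$, $-(s^2-1)/2$ on $[1,2]$, and $-3/2$ beyond.

**Case $Z>0$.** Take $\gamma=2/3$. Then $V=2\|y_{\rm s}\|/(3b_*)$ for $s\ge2$, so $V$ is a test function that is positive away from 0. Both partial derivatives are nonnegative. We have $V_{\rm w}>0$ exactly when $s<2$, and there $\|y_{\rm w}\|$ strictly decreases. We have $V_{\rm s}>0$ exactly when $s>1$, and there $\|y_{\rm s}\|$ strictly decreases by Lemma A.6(i). So $\dot V<0$ at every $y\neq0$, and Lemma A.5(a) gives global convergence.

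**Case $Z<0$.** Take $\gamma=-C_3b_*\sqrt\lambda$ with $C_3$ large. Nonzero points of $\{V\ge0\}$ have $y_{\rm w}\ne0$, so $V$ is a test function. For large $d$ we have $1\le V_{\rm w}\le2$, and $V_{\rm s}=-C_3\sqrt\lambda\,q'\le0$.

For $s\le2$, the norm $\|y_{\rm w}\|$ strictly increases, and $\|y_{\rm s}\|$ decreases wherever $V_{\rm s}\ne0$. So $\dot V>0$ there. For $s\ge2$, Lemma A.6(i) gives
$$\dot V\ge(cC_3-2C)\sqrt\lambda\,\frac{\|y_{\rm s}\|}{\|y\|}>0.$$
Finally, $V(y_1)\ge|\langle\theta,y_1\rangle|-C_3\sqrt\lambda$. This is positive w.h.p., because $\sqrt d\,\langle\theta,y_1\rangle$ is asymptotically standard normal and $d\lambda\to0$. Lemma A.5(b) gives $\liminf_t\|y_t\|/\sqrt t>0$ for small steps. The Hessian of $f$ is positive definite, so the loss and the gradient norm tend to infinity as well. ∎
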